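# STORAGE CAPACITY OF THE FOUR-WAVE MIXING NEURAL NETWORK WITH AN ARBITRARY SET OF FREQUENCIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We find how the memory of a winner-take-all network based on four-wave mixing depends on its set $\Omega$ of $q$ frequencies. The patterns are random and must be exact fixed points. The interconnections, which need not be symmetric, and the transmissions of the frequency filters are chosen optimally. As the number of neurons tends to infinity, the capacity per neuron is
$$\frac q2\ \min_{\emptyset\ne A\subseteq\Omega}\ \frac{|A-\Omega|}{|A|\ln(2|A|)},$$
up to a factor that tends to 1 as $q\to\infty$, uniformly in $\Omega$. Noncommensurable frequencies are therefore asymptotically optimal when their number is prescribed, but not when the band is prescribed. On a wide frequency grid, a union of two equidistant combs is asymptotically optimal and stores twice as many patterns as the best noncommensurable set.

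## 1. INTRODUCTION

In the papers [1,2] an associative memory based on four-wave mixing (FWM) was studied. Each of its $N$ neurons emits a pulse with a sign and a frequency from a set $\Omega$ of size $q$. The interconnections shift the frequencies, and the receiving neuron adopts the frequency of largest amplitude. The authors imposed the noncommensurability condition
$$\omega-\omega'+\omega''\in\Omega\quad\text{only if}\quad \omega'=\omega\ \text{ or }\ \omega'=\omega''\qquad(\omega,\omega',\omega''\in\Omega). \tag{1}$$
In additive combinatorics such an $\Omega$ is called a Sidon set. They estimated the capacity of the Hebb rule and attributed its large value to (1). This leaves open whether (1) is needed, and how much the best network with given frequencies can store.

We answer these questions in the limit $N\to\infty$ followed by $q\to\infty$, allowing nonsymmetric interconnections and adjustable filters. Write $A-\Omega=\{k-l:k\in A,\ l\in\Omega\}$. The number of random patterns that can be made fixed points is asymptotically $NC(\Omega)$, where
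$$C(\Omega)=\frac q2\min_{\emptyset\ne A\subseteq\Omega}\frac{|A-\Omega|}{|A|\ln(2|A|)}. \tag{2}$$
This is a logarithmically weighted form of Plünnecke's magnification ratio [3].

The formula can be read as follows. Out of $p$ patterns, about $p|A|/q$ have a frequency in $A$ at a given neuron. Each of them carries $\ln(2|A|)$ nats there. Only about $N|A-\Omega|$ coefficients act on these frequencies, and each holds half a nat. We prove that these restrictions are both necessary and sufficient.

Optimization over all interconnections goes back to Gardner [4]. Nadal and Rau [5] treated the Potts perceptron by the methods of statistical physics. The closest rigorous work is that of Barnfield et al. [6], who proved that a $d\times d$ winner-take-all memory with Gaussian embeddings stores $n$ associations up to the threshold $d^2=2n\ln n$. See also [7,8] for related results and rank constraints. In these works the outputs are statistically equivalent, and one count of parameters fixes the answer. Farrell et al. [9] counted the dichotomies realized by group-invariant perceptrons. In an FWM network the inputs are sparse and the outputs compete for shared coefficients, so the total number of coefficients can overestimate the capacity by a power of $q$ (Section 5). We know of no earlier capacity formula for this situation.

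Our plan of a Hebbian construction with repairs, matched by a dual certificate, is that of [6]. Repairs on fresh inputs go back to Kim and Roche [10]. We also use Fujishige's principal partition [11], the idea of matrix scaling, the separation of nearly sparse vectors [12], and an entropy argument of the type used in [13].

## 2. FREQUENCY FORMALISM

Let $\Omega$ be a subset of an abelian group, with $|\Omega|=q\ge2$. The real numbers describe frequencies, and $\mathbb Z_q$ describes periodic delays. The state of neuron $j$ is a sign $s_j=\pm1$ together with a frequency $l_j\in\Omega$.

An interconnection is modulated at the difference frequencies. Its component at frequency $d$, with real amplitude $T_{ij}(d)$, converts a pulse at $l$ into a pulse at $l+d$. The output of filter $k\in\Omega$ of neuron $i$ is therefore
$$h^{(i)}_k=g_{ik}\sum_{j\ne i}T_{ij}(k-l_j)\,s_j, \tag{3}$$
where $g_{ik}>0$ is the transmission of the filter. In [1,2] the filters are identical and $T$ is given by the Hebb rule. Here both are free.

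The patterns $(s_{\mu j},l_{\mu j})$, $\mu\le p$, $j\le N$, have independent uniformly distributed entries. A pattern is *stable at neuron $i$* if its amplitudes (3) satisfy
$$s_{\mu i}h^{(i)}_{l_{\mu i}}>|h_k^{(i)}|\qquad\text{for all }k\ne l_{\mu i}.$$
It is *stored* if it is stable at every neuron.

Denote the minimum in (2) by $\kappa$, so that $C=q\kappa/2$. Since $|\Omega-\Omega|\le q^2$ and $|A-\Omega|\ge q$, we have
$$\kappa\le \frac q{\ln 2q},\qquad |A|\ln(2|A|)\ge\ln 2q\quad\text{for every minimizer }A. \tag{4}$$

We first divide the coefficients among the frequencies. For $A\subseteq\Omega$ and positive weights $u=(u_k)_{k\in A}$, put
$$U_d=\sum_{k\in A\cap(d+\Omega)}u_k,\qquad b_k(u)=\sum_{l\in\Omega}\frac{u_k}{U_{k-l}}. \tag{5}$$
We call $b_k$ the *share* of frequency $k$. The shares add up to $|A-\Omega|$. They are the partial derivatives of the function $\mathcal F(z)=\sum_{d\in A-\Omega}\ln U_d$, where $u_k=e^{z_k}$.

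**Lemma 1.** *Let $\beta_*=\frac12\ln\ln 2q$. There are numbers $\beta_k\in[\beta_*,\ln2q]$, $k\in\Omega$, with the following properties.*

*(i) $\sum_k e^{-\sigma\beta_k}\le\sum_{j\ge1}(2j)^{-\sigma}$ for every $\sigma>1$.*

*(ii) For every $\eta\in(0,1)$ there are weights $u$ on $\Omega$ with $b_k(u)\ge(1-\eta)\kappa\beta_k$ for all $k$.*

*Proof.* Partition $\Omega$ into sets $B_1,B_2,\dots$, taking as $B_r$ a nonempty subset of the remaining frequencies that minimizes
$$\lambda_r=\frac{|(B_r-\Omega)\setminus(B_{<r}-\Omega)|}{|B_r|},\qquad B_{<r}=B_1\cup\dots\cup B_{r-1}.$$
Comparison with $B_r\cup B_{r+1}$ gives $\lambda_r\le\lambda_{r+1}$. Comparison with $B\cap B_r$ gives, for every $B\subseteq\Omega$,
$$\sum_r\lambda_r|B\cap B_r|\le|B-\Omega|.$$
By monotonicity, $\lambda_r|B_{\le r}|\ge|B_{\le r}-\Omega|$. Hence $\lambda_r\ge\kappa\ln(2|B_{\le r}|)$. Also $\lambda_1\ge q/|B_1|\ge\kappa\ln(2q)/|B_1|$ by (4). Use the first bound if $|B_1|\ge\sqrt{\ln2q}$, and the second otherwise. In both cases $\lambda_1\ge\kappa\beta_*$.

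List the frequencies in the order of the sets $B_r$, and give the $j$-th one the value $\beta=\max(\ln2j,\beta_*)$. Then (i) holds, and $\kappa\sum_{k\in B}\beta_k\le|B-\Omega|$ for all $B$. For $z\ge0$ it follows that
$$\mathcal F(z)\ge\sum_d\max_{k\in\Omega\cap(d+\Omega)}z_k=\int_0^\infty\big|\{k:z_k>t\}-\Omega\big|\,dt\ge\kappa\sum_k\beta_kz_k .$$
Thus $\mathcal F(z)-(1-\eta)\kappa\sum_k\beta_kz_k$ attains a minimum on $z\ge0$. Its partial derivatives are nonnegative there, which is (ii). ∎

**Lemma 2.** *Let $A$ minimize (2), with $a=|A|\ge2$ and $m=|A-\Omega|$, and let $K\ge3$. For all weights $u$ on $A$ there are weights $u'\le u$ such that $b_k(u')\le Km/a$ for all $k$, and $u'_k=u_k$ for all but at most $a/K$ frequencies.*

*Proof.* For $X\subseteq A$, the minimality of $A$ and the convexity of $x\ln2x$ give
$$m-|(A\setminus X)-\Omega|\le\kappa|X|(\ln2a+1)\le 2|X|m/a .$$
Apply this to the level sets of a vector $x\ge0$. We obtain
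$$\mathcal F(\ln u-x)\ge m\ln\min_k u_k-\sum_d\min_{k\in A\cap(d+\Omega)}x_k\ge m\ln\min_k u_k-\frac{2m}a\sum_kx_k .$$
Hence $\mathcal F(\ln u-x)+(Km/a)\sum_kx_k$ attains a minimum on $x\ge0$. At this point put $u'_k=u_ke^{-x_k}$. Then $b_k(u')\le Km/a$, with equality whenever $x_k>0$. The shares add up to $m$, so equality holds at most $a/K$ times. ∎

## 3. VECTOR FORMALISM

From now on "whp" means with probability tending to 1 as $N\to\infty$. The symbols $O$ and $o$ refer to this limit, with $\Omega$ and all other parameters fixed. For vectors and arrays, $|\cdot|$ is the Euclidean norm.

Fix a receiving neuron $i$, a set $A\subseteq\Omega$ and an array $c=(c_{kl})_{k\in A,\,l\in\Omega}$. Let $\Psi(l)$ be the matrix with rows indexed by $A$ and columns indexed by $A-\Omega$, whose row $k$ has the entry $c_{kl}$ in column $k-l$ and zeros elsewhere. Different rows use different columns. We write $\Psi$ for $\Psi(l)$ with $l$ uniform on $\Omega$.

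For a set $J$ of input neurons and $w=(w_j)_{j\in J}$, $w_j\in\mathbb R^{A-\Omega}$, put
$$\Phi_\mu w=\sum_{j\in J}s_{\mu j}\Psi(l_{\mu j})w_j\in\mathbb R^A. \tag{6}$$
Let $\Phi$ be the matrix formed by stacking the $\Phi_\mu$. If $c_{kl}=g_kf_{k-l}$, then (6) is the contribution of $J$ to (3) for $T_{ij}(d)=f_dw_j(d)$.

**Lemma 3.** *Let $X$ be an array of i.i.d. centered bounded random matrices $X_{ij}$ of fixed size, with numbers of block rows and block columns of order $N$. There are constants $c_1,c_2,\delta>0$ such that, with probability at least $1-e^{-c_2N}$ for large $N$:*

*(i) $\|X\|=O(\sqrt N)$;*

*(ii) if $\mathbb E X_{11}^{\mathsf T}X_{11}$ is positive definite, then $\sum_i|(Xv)_i|\ge c_1N$ for every unit vector $v$ within distance $\delta$ of a vector with at most $\delta N$ nonzero coordinates.*

*Proof.* Part (i) follows from Hoeffding's inequality for $\langle v',Xv\rangle$ and a union bound over $1/4$-nets of the two unit spheres.

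For a fixed unit vector $v$, the blocks $(Xv)_i$ are independent. Their second moments are bounded below and their fourth moments are bounded above. By the Paley–Zygmund and Chernoff inequalities, $\sum_i|(Xv)_i|\ge2c_1N$ except with probability $e^{-c'N}$. The set in (ii) has a $4\delta$-net of size $\exp(O(\delta\ln(1/\delta))N)$. By (i), the sum is $O(N)$-Lipschitz in $v$. A union bound with small $\delta$ completes the proof. ∎

The next lemma shows that a weighted Hebb rule writes a prescribed array of amplitudes with Gaussian-size errors. Take $A=\Omega$, any weights $u$, and
$$c_{kl}^2=\frac{q\,u_k}{b_kU_{k-l}} .$$
This corresponds to the transmissions $g_k=\sqrt{u_k/b_k}$. By (5),
$$\frac1q\sum_lc_{kl}^2=1,\qquad \frac1q\sum_{(k,l):\,k-l=d}b_kc_{kl}^2=1. \tag{7}$$

**Lemma 4.** *Let $n=|J|$ and $p$ be of order $N$, and fix $V,\zeta>0$. Let $r=(r_{\mu k})$ and $\tau_{\mu k}\ge0$ be deterministic, with $\sum_\mu r_{\mu k}^2\le Vnb_k$ for every $k$. Put $w=\Phi^{\mathsf T}r/n$ and $h=\Phi w$. With probability $1-O(N^{-2})$, uniformly in $r$ and $\tau$, every $k$ satisfies*
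$$F:=\sum_\mu\big(|h_{\mu k}-r_{\mu k}|-\tau_{\mu k}\big)_+^2\le V\sum_\mu e^{-\tau_{\mu k}^2/2V}+\zeta N .$$

*Proof.* Fix $k$ and separate the signal from the cross-talk:
$$h_{\mu k}=\frac{r_{\mu k}}n\sum_jc_{k\,l_{\mu j}}^2+\frac1n\sum_j\sum_{\nu\ne\mu}s_{\mu j}s_{\nu j}\big[\Psi(l_{\mu j})\Psi(l_{\nu j})^{\mathsf T}r_\nu\big]_k .$$
By (7), the first term differs from $r_{\mu k}$ by $O(|r_{\mu k}|/\sqrt N)$ in $L^4$. The squares of these bounds add up to $O(1)$.

The second term is a sum over $j$ of i.i.d. centered variables, with fourth moments $O(N^{-2})$ by Khintchine's inequality. By (7), its variance is at most
$$\frac1{q^2}\sum_lc_{kl}^2\sum_{(k',l'):\,k'-l'=k-l}c_{k'l'}^2\,\frac1n\sum_\nu r_{\nu k'}^2\le V .$$
By the central limit theorem, its law is uniformly within $L^2$-Wasserstein distance $o(1)$ of a centered Gaussian law of variance at most $V$. For standard normal $\xi$ we have $\mathbb E(|\sqrt V\xi|-\tau)_+^2\le Ve^{-\tau^2/2V}$. Therefore $\mathbb EF\le V\sum_\mu e^{-\tau_{\mu k}^2/2V}+o(N)$.

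To prove concentration, write $h_{\cdot k}=\sum_jZ_j$, where the vectors
$$Z_j=\big(s_{\mu j}c_{k\,l_{\mu j}}w_j(k-l_{\mu j})\big)_\mu$$
are independent. Let $F_j$ be $F$ with $Z_j$ omitted. Then
$$|F-F_j|\le|\langle\lambda,Z_j\rangle|+|Z_j|^2,$$
where the gradient $\lambda$ is independent of $Z_j$ and $|\lambda|\le2|h_{\cdot k}-r_{\cdot k}-Z_j|$.

Khintchine's inequality gives $|w_j|=O(N^{-1/2})$ and $|Z_j|=O(1)$ in $L^8$. With the estimates above, $|\lambda|=O(\sqrt N)$ in $L^4$. For fixed $\lambda$,
$$\langle\lambda,Z_j\rangle=\sum_dw_j(d)\sum_{\mu:\,k-l_{\mu j}=d}\lambda_\mu s_{\mu j}c_{k\,l_{\mu j}}$$
is $O(|\lambda|N^{-1/2})$ in $L^4$, by the Cauchy–Schwarz and Khintchine inequalities. Thus $\|F-F_j\|_{L^4}=O(1)$. Burkholder's inequality for the Doob martingale gives $\|F-\mathbb EF\|_{L^4}=O(\sqrt N)$, and Markov's inequality finishes the proof. ∎

## 4. STORAGE CAPACITY OF NETWORK

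**Theorem.** *For every $\varepsilon\in(0,1)$ there is $q_0$ such that the following holds for every $\Omega$ with $|\Omega|\ge q_0$, as $N\to\infty$.*

*(a) If $p\le(1-\varepsilon)C(\Omega)N$, then whp some interconnections store all $p$ patterns. The transmissions can be chosen to depend only on $\Omega$ and $\varepsilon$.*

*(b) If $p\ge(1+\varepsilon)C(\Omega)N$, then whp no interconnections and transmissions make all the patterns stable, even at one prescribed neuron.*

### 4.1. Lower bound

Adding dummy patterns, we may take $p=\lfloor(1-\varepsilon)CN\rfloor$. Choose $\eta>0$ with
$$(1-\varepsilon/2)(1+5\eta)^2<(1-\eta)^2 .$$
Take $\beta_k$ and $u$ from Lemma 1, and put $\theta_k=\sqrt{2\beta_k}$. For large $q$ we have $\theta_k\ge1$ and $b_k\ge\kappa$.

Fix a neuron $i$, write $k_\mu=l_{\mu i}$, and condition on its states in all the patterns. Except with exponentially small probability, every frequency occurs among the $k_\mu$ at most $(1-\varepsilon/2)\kappa N/2$ times. This number is at most $Nb_k$ for every $k$.

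Reserve disjoint sets of inputs $J_1,\dots,J_{t_0}$ and $J_*$, with
$$|J_1|=\lfloor(1-\eta)N\rfloor,\qquad |J_t|=\lfloor\eta2^{-t}N\rfloor\ \ (t\ge2),\qquad |J_*|=\lfloor\eta N/4\rfloor .$$
The number $t_0$ is chosen below and does not depend on $N$. Unused inputs get zero coefficients. The target array is
$$r^{(1)}_{\mu k}=(1+5\eta)\,\theta_k\,s_{\mu i}\,\mathbf 1\{k=k_\mu\}.$$

At stage $t$ we write $r^{(t)}$ on $J_t$ as in Lemma 4 and obtain amplitudes $h^{(t)}$. We split each entry of $r^{(t)}-h^{(t)}$ into a part of modulus at most $\tau^{(t)}_{\mu k}$ and the excess $r^{(t+1)}_{\mu k}$. The array $r^{(t+1)}$ is independent of the later inputs, so the lemma can be applied again. Below, $\zeta$ is taken as small as needed.

*First stage.* The choice of $\eta$ allows $V=1$. Take $\tau^{(1)}_{\mu k}=\eta\theta_{k_\mu}$ for $k=k_\mu$, and $\tau^{(1)}_{\mu k}=(1+\eta)\theta_{k_\mu}$ otherwise. Lemma 4 gives
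$$\frac1{Nb_k}\sum_\mu\big(r^{(2)}_{\mu k}\big)^2\le e^{-\eta^2\beta_*}+\sum_{k'}e^{-(1+\eta)^2\beta_{k'}}+\frac{\zeta}{b_k} .$$
By Lemma 1(i), the sum over $k'$ is at most $e^{-\eta\beta_*}\sum_j(2j)^{-1-\eta}$. Hence for $q\ge q_0(\varepsilon)$ the following holds with $t=2$:
$$\sum_\mu\big(r^{(t)}_{\mu k}\big)^2\le\tfrac12\eta^3\,16^{-t}Nb_k\qquad(k\in\Omega). \tag{8}$$

*Later stages.* Given (8), we may take $V=\eta^28^{-t}$. Put $\tau^{(t)}_{\mu k}=\eta2^{-t}\theta_{k_\mu}$. Then
$$\frac1{Nb_k}\sum_\mu\big(r^{(t+1)}_{\mu k}\big)^2\le\eta^28^{-t}\sum_{k'}e^{-2^t\beta_{k'}}+\frac\zeta{b_k}\le\eta^28^{-t}e^{-t\beta_*}+\frac\zeta{b_k} .$$
The last step uses $2^t-2\ge t$ and Lemma 1(i) with $\sigma=2$. If $2e^{-\beta_*}<\eta/32$, this proves (8) for $t+1$.

*Last stage.* Let $\Phi$ now correspond to $J_*$. By (7), $\mathbb E\Psi\Psi^{\mathsf T}=I$, so Lemma 3 applies to $\Phi^{\mathsf T}$, with a constant $\delta<1$ independent of $t_0$.

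A unit vector $\lambda$ with $\|\lambda\|_1\le\delta^2\sqrt N$ has at most $\delta N$ coordinates exceeding $\delta/\sqrt N$ in modulus. The remaining coordinates have norm at most $\delta$. By Lemma 3(ii), such a vector is not in the kernel of $\Phi^{\mathsf T}$. Linear programming duality therefore gives, for every array $r$,
$$\min_w\|r-\Phi w\|_\infty=\max\{\langle\lambda,r\rangle:\Phi^{\mathsf T}\lambda=0,\ \|\lambda\|_1\le1\}\le\frac{|r|}{\delta^2\sqrt N}.$$
By (8), we can fix $t_0$ so that this bound is at most $\eta/2$ for $r=r^{(t_0+1)}$.

The errors admitted after the first stage add up to at most $\eta\theta_{k_\mu}$. The total amplitudes of pattern $\mu$ thus satisfy
$$s_{\mu i}h_{\mu k_\mu}\ge(1+3\eta)\theta_{k_\mu},\qquad |h_{\mu k}|\le(1+2\eta)\theta_{k_\mu}\quad(k\ne k_\mu).$$
The construction fails at neuron $i$ with probability $O(N^{-2})$. A union bound over the neurons proves (a). ∎

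### 4.2. Upper bound

Choose an integer $K\ge3$ so large that $\eta=1/K$ satisfies
$$(1+\varepsilon)(1-\eta)>1+\varepsilon/2,\qquad(1+\eta)^2<(1+\varepsilon/2)(1-\eta)^5. \tag{9}$$
Let $A$ minimize (2), and put
$$a=|A|,\quad m=|A-\Omega|,\quad L=\ln2a,\quad n=N-1,\quad D=nm .$$
By (4), we may assume that $a$ exceeds any constant depending on $\varepsilon$. The symbol $\lesssim$ hides constants that depend only on $\varepsilon$. Fix a neuron $i$, let $J$ consist of all other neurons, and put $y_\mu=s_{\mu i}e_{l_{\mu i}}$, where the $e_k$ are the basis vectors.

Call a nonnegative array $c$ *admissible* if
$$\mathbb E\Psi^{\mathsf T}\Psi=aI,\qquad\mathbb E\Psi\Psi^{\mathsf T}\le KmI .$$
The admissible arrays form a compact set.

Suppose that some $T$ and $g$ make all the patterns stable at $i$. Apply Lemma 2 to $u_k=g_{ik}^2$, $k\in A$, and let $A'$ be the set of unchanged weights. Then $a'=|A'|\ge(1-\eta)a$. Lowering the transmissions outside $A'$ preserves the stability of the patterns with $l_{\mu i}\in A'$. Moreover, the array $c_{kl}=(aq\,u'_k/U'_{k-l})^{1/2}$ is admissible. By (6) there is a vector $w\ne0$ with
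$$\langle y_\mu,\Phi_\mu w\rangle=\|\Phi_\mu w\|_\infty\qquad\text{whenever }l_{\mu i}\in A'. \tag{10}$$

There are finitely many possible sets $A'$, so it suffices to exclude (10) for a fixed one. Let $P$ be a multiple of $K$ with
$$P\sim(1+\varepsilon/2)\frac D{2L}.$$
By (9), whp at least $P$ patterns have $l_{\mu i}\in A'$. We keep the first $P$ of them. Their inputs are uniform and independent of the $y_\mu$, whose frequencies are uniform on $A'$.

Fix an admissible $c$ for the moment. For positive semidefinite $m\times m$ matrices $Q$, put $\Sigma(Q)=\mathbb E\Psi Q\Psi^{\mathsf T}$. This map is monotone and takes diagonal matrices to diagonal matrices. It also satisfies
$$\operatorname{tr}\Sigma(Q)=a\operatorname{tr}Q,\qquad\Sigma(I)\le KmI. \tag{11}$$
The matrices $\Phi_\mu\Phi_\mu^{\mathsf T}$ are diagonal. By Hoeffding's inequality, whp for all $\mu$,
$$\Phi_\mu\Phi_\mu^{\mathsf T}\le2KD\,I,\qquad\operatorname{tr}\Phi_\mu\Phi_\mu^{\mathsf T}\le4aD. \tag{12}$$

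We first build an approximate dual certificate from the false peaks of the Hebbian field.

**Lemma 5.** *Whp there are vectors $\pi_\mu\in\mathbb R^A$ with $\|\pi_\mu\|_1\le1-\eta$ such that $R=\sum_\mu\Phi_\mu^{\mathsf T}(y_\mu-\pi_\mu)$ satisfies*
$$|R|\le Pa^{-\eta/3},\qquad\max_j|R_j|=O(\sqrt{N\ln N}).$$

*Proof.* Split the patterns into $K$ equal groups $\mathcal G_\alpha$. Put $P'=(1-\eta)P$ and $\lambda^2=Da/(a'P')$. Define
$$v^\alpha=\frac1{\lambda P'}\sum_{\mu\notin\mathcal G_\alpha}\Phi_\mu^{\mathsf T}y_\mu,\qquad\text{so that}\qquad\sum_\mu\Phi_\mu^{\mathsf T}y_\mu=\lambda\frac PK\sum_\alpha v^\alpha. \tag{13}$$
Given the $y_\mu$, the blocks $v_j$ of $v=v^\alpha$ are i.i.d. Hoeffding's inequality and the law of large numbers give $\max_j|v_j|=O(\sqrt{\ln N/N})$ whp and, in probability,
$$\sum_jv_jv_j^{\mathsf T}\to Q:=\frac1{am}\sum_{k\in A'}\mathbb E\Psi^{\mathsf T}e_ke_k^{\mathsf T}\Psi\le\frac Im .$$
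The matrix $Q$ is diagonal. Put $\sigma_k^2=\Sigma(Q)_{kk}+\eta$. By (11), $\sigma_k^2\le K+\eta$ and $\sum_k\sigma_k^2\le(1+\eta)a$.

*The peak detector.* Let $\theta^2=2(1-\eta)\ln a$. For standard normal $\xi$, put
$$\chi=\mathbb E|\xi|\mathbf 1\{|\xi|>\theta\}=\sqrt{2/\pi}\,a^{\eta-1}.$$
For $z\in\mathbb R^A$ define
$$F_k(z)=\frac{\sigma_k}{a\chi}\operatorname{sgn}(z_k)\mathbf 1\{|z_k|>\theta\sigma_k\},\qquad\tilde F=F\cdot\mathbf 1\Big\{\|F\|_1\le\frac{1+\eta}\theta\Big\}.$$
Finally let $f(z)=\mathbb E\tilde F(z+\sqrt\eta\,\boldsymbol\xi)$, where $\boldsymbol\xi$ is a standard normal vector. The function $f$ is smooth with bounded derivatives, and
$$\|f\|_1\le(1+\eta)/\theta,\qquad|f|^2\le\|f\|_1\|f\|_\infty\lesssim a^{-\eta}. \tag{14}$$

Let $z$ have independent $\mathcal N(0,\sigma_k^2)$ coordinates. Since $\Pr(|\xi|>\theta)\le\chi/\theta$, the sum $\|F(z)\|_1$ has mean at most $(1+\eta/2)/\theta$. Its variance and each of its terms are $\lesssim a^{-\eta}$. By Chebyshev's inequality, the truncation in $\tilde F$ acts with probability $\lesssim La^{-\eta}$, even conditionally on any one coordinate.

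Let $M$ be the mean Jacobian of $f$ under $\mathcal N(0,\Sigma(Q))$. Differentiating the Gaussian density gives
$$M_{kk'}=\mathbb E[\tilde F_k(z)z_{k'}]/\sigma_{k'}^2 .$$
By symmetry $M$ is diagonal. Without truncation its diagonal entries would equal $1/a$, and truncation lowers them by a relative amount $\lesssim La^{-\eta}$. Since $\mathbb E\Psi^{\mathsf T}\Psi=aI$, we obtain
$$\|\mathbb E\Psi^{\mathsf T}M\Psi-I\|\lesssim La^{-\eta}. \tag{15}$$

*The certificate.* For $\mu\in\mathcal G_\alpha$ put $\pi_\mu=\lambda f(\Phi_\mu v^\alpha)$. We have
$$\lambda^2\le\frac{(2+o(1))L}{(1+\varepsilon/2)(1-\eta)^2}.$$
So (9) and (14) give $\|\pi_\mu\|_1\le1-\eta$ for large $a$.

Condition on $v=v^\alpha$. The vectors $X_\mu=\Phi_\mu^{\mathsf T}f(\Phi_\mu v)$, $\mu\in\mathcal G_\alpha$, are then i.i.d. By the central limit theorem, $\Phi_\mu v$ tends in law to $\mathcal N(0,\Sigma(Q))$, also when any one summand is omitted. Expand $f$ to first order in the $j$-th summand. The term of order zero vanishes on averaging over $s_{\mu j}$, and uniformly in $j$
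$$(\mathbb EX_\mu)_j=\big(\mathbb E\Psi^{\mathsf T}M\Psi+o(1)\big)v_j .$$
By (15), $|\mathbb EX_\mu-v|\lesssim La^{-\eta}$.

Put $\bar X_\mu=X_\mu-\mathbb EX_\mu$. By (12) and (14), whp $\sum_\mu|\bar X_\mu|^2\lesssim PDa^{-\eta}$. The covariance matrix of $X_\mu$ has size $O(N)$. Its norm is $O(1)$, because $f$ is bounded and $\mathbb E|\Phi_\mu w|^2=a|w|^2$. Hence $\sum_{\mu\ne\nu}\langle\bar X_\mu,\bar X_\nu\rangle$ has second moment $O(N^3)$, and it is $o(N^2)$ in probability.

By (13), $R=\lambda\sum_\alpha\sum_{\mu\in\mathcal G_\alpha}(v^\alpha-X_\mu)$. Using $\lambda^2\lesssim L$ and $D\lesssim PL$, we get
$$|R|\lesssim P\big(L^{3/2}a^{-\eta}+La^{-\eta/2}\big).$$
This is at most $Pa^{-\eta/3}$ for large $a$. Finally, the coordinates of $X_\mu$ are bounded. The estimate of $\max_j|R_j|$ follows from Hoeffding's inequality and the bound on $\max_j|v_j|$. ∎

Next we show that no coefficients can make the fields of all the patterns small. Write a unit vector $w\in\mathbb R^D$ as $w'+w''$, where $w'$ consists of the blocks with $|w_j|>n^{-1/4}$. There are at most $\sqrt n$ such blocks.

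**Lemma 6.** *Let $a$ be large in terms of $\varepsilon$. For every fixed $\delta>0$, whp all unit vectors $w$ with $|w''|\ge\delta$ satisfy*
$$\sum_\mu\|\Phi_\mu w\|_\infty\ge\frac{P|w''|}{32L}.$$

*Proof.* Rescale $w$ so that $|w''|=1$, keeping the decomposition. Put $Q=\sum_jw_j''w_j''^{\mathsf T}$, so that $\operatorname{tr}Q=1$. Let $Q_0$ be the spectral part of $Q$ with eigenvalues at most $L^2/m$. We treat two types of vectors separately, with the following parameters:

- Type I, $\operatorname{tr}Q_0\ge L^{-2}$: take $x=\sqrt a/(2L)$ and $\gamma=\exp(-a/(9KL^4))$.
- Type II, $\operatorname{tr}Q_0<L^{-2}$: take $x=\sqrt a/20$ and $\gamma=1/10$.

Put $\rho=x/(32\sqrt a)$. Let $\mathcal N_w$ be the Gaussian law with mean $w$ and covariance $\rho^2I/D$.

*Small-ball estimate.* We claim that a vector $z$ drawn from $\mathcal N_w$ satisfies
$$\Pr\nolimits_\Phi(|\Phi_1z|\le x)\le\gamma \tag{16}$$
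with probability $1-o(1)$, uniformly in $w$.

With this probability, the blocks $z_j$ outside the support of $w'$ are uniformly $o(1)$, and the sum of their matrices $z_jz_j^{\mathsf T}$ is $Q+\rho^2I/m+o(1)\ge Q$. Condition on the inputs in the support of $w'$; they contribute a shift to $\Phi_1z$. Apply Lindeberg's replacement to the test function $\exp((x^2-|\cdot|^2)/2\tau^2)$, whose derivatives are bounded uniformly in the shift. Its centered Gaussian average is at least as large as any shifted one. Therefore
$$\Pr\nolimits_\Phi(|\Phi_1z|\le x)\le e^{x^2/2\tau^2}\det\big(I+\Sigma(Q)/\tau^2\big)^{-1/2}+o(1).$$
For type I take $\tau^2=KL^2$. By (11), $\Sigma(Q_0)\le\tau^2I$, so the logarithm of the determinant is at least $\operatorname{tr}\Sigma(Q_0)/2\tau^2\ge a/(2KL^4)$. For type II take $\tau=x$. The determinant is then at least $1+a/x^2=401$. Both choices give (16).

*Entropy estimate.* Suppose that the vectors of one type are covered by $H$ balls of radius $\varrho$. Let $\nu$ be the uniform mixture of the laws $\mathcal N_{w_0}$ over their centers $w_0$. The relative entropy satisfies
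$$\mathrm{KL}(\mathcal N_w\,\|\,\nu)\le\ln H+D\varrho^2/(2\rho^2).$$
The parts $w'$ have at most $\sqrt n$ blocks and norm at most $1/\delta$. Covering them at any fixed precision needs only $e^{o(N)}$ balls.

For type I, cover the unit ball of $\mathbb R^D$ at precision $\rho$. With $\varrho=2\rho$ this gives $\mathrm{KL}\lesssim D\ln L\lesssim PL\ln L$.

For type II, $Q$ has at most $m/L^2$ eigenvalues above $L^2/m$. Thus $w''$ is within $1/L$ of $E^n$ for a subspace $E\subseteq\mathbb R^m$ of dimension at most $m/L^2$. At the price of another $1/L$, we may take $E$ from a finite list independent of $N$. Covering the unit balls of the spaces $E^n$ at precision $1/L$ gives $\varrho=4/L$ and $\ln H\le(D/L^2)\ln3L+o(N)$. Hence $\mathrm{KL}\lesssim P(\ln L)/L$.

For large $a$, in both cases,
$$\mathrm{KL}(\mathcal N_w\,\|\,\nu)\le\frac P8\ln\frac1{4\gamma}. \tag{17}$$

*Conclusion.* Let $\mathcal E$ be the random set of vectors $z$ that satisfy (16) but have $|\Phi_\mu z|\le x$ for at least half of the patterns. A fixed $z$ belongs to $\mathcal E$ with probability at most $2^P\gamma^{P/2}$. By Markov's inequality, whp $\nu(\mathcal E)\le N(4\gamma)^{P/2}$.

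Suppose that $\sum_\mu|\Phi_\mu w|\le Px/16$. By (12), the $\mathcal N_w$-mean of $\sum_\mu|\Phi_\mu z|$ is at most $Px/16+2P\rho\sqrt a=Px/8$. So this sum is at most $Px/2$ with probability at least $3/4$. Together with (16), this gives $\mathcal N_w(\mathcal E)\ge1/2$. Consequently
$$\mathrm{KL}(\mathcal N_w\,\|\,\nu)\ge\frac12\ln\frac1{\nu(\mathcal E)}-\ln2\ge\frac P4\ln\frac1{4\gamma}-O(\ln N),$$
which contradicts (17). Hence $\sum_\mu|\Phi_\mu w|>Px/16\ge P\sqrt a/(32L)$. It remains to use $\|\cdot\|_\infty\ge|\cdot|/\sqrt a$. ∎

We now finish the proof of (b). Put
$$\Delta_c(w)=\sum_\mu\big(\|\Phi_\mu w\|_\infty-\langle y_\mu,\Phi_\mu w\rangle\big).$$
By Lemma 5, whp for all unit vectors $w$,
$$\Delta_c(w)\ge\eta\sum_\mu\|\Phi_\mu w\|_\infty-\langle R,w\rangle\ge\eta\sum_\mu\|\Phi_\mu w\|_\infty-Pa^{-\eta/3}|w''|-o(N).$$
Here we used $|\langle R,w'\rangle|\le n^{1/4}\max_j|R_j|=o(N)$.

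If $|w''|<\delta$, Lemma 3(ii) bounds the sum from below by $c_1N/\sqrt a$. We fix $\delta$ so small that this dominates the negative terms. If $|w''|\ge\delta$, we use Lemma 6 and the inequality $\eta/(32L)\ge2a^{-\eta/3}$, valid for large $a$. Thus there is $\gamma(c)>0$ such that whp
$$\min_{|w|=1}\Delta_c(w)\ge\gamma(c)N .$$

The matrix $\Phi$ is linear in $c$. Applying Lemma 3(i) to the finitely many basis arrays, we get whp
$$|\Delta_c(w)-\Delta_{c'}(w)|\le O(N)\,|c-c'|$$
for all $c,c'$ and all unit $w$. By compactness, whp $\Delta_c(w)>0$ for all admissible $c$ and all $w\ne0$ simultaneously. This excludes (10) and proves (b). ∎

### 4.3. Choice of the frequencies

**Corollary 1.**

*(a) Every $\Omega$ satisfies*
$$\sqrt{q\,|\Omega-\Omega|}\ \le\ 2C(\Omega)\ln2q\ \le\ |\Omega-\Omega| .$$

*(b) For real frequencies,*
$$\frac{2q-1}{2\ln2q}\le C(\Omega)\le\frac{q^2-q+1}{2\ln2q}.$$
*The lower bound is attained by an equidistant comb. The upper bound is attained exactly when (1) holds.*

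*(c) For periodic delays, $C(\mathbb Z_q)=q/(2\ln2q)$.*

*Proof.* The upper bounds follow by taking $A=\Omega$. Ruzsa's triangle inequality [3] states that $|A|\,|\Omega-\Omega|\le|A-\Omega|^2$, and this gives the lower bound in (a).

Condition (1) says that all nonzero differences are distinct, that is, $|\Omega-\Omega|=q^2-q+1$. In this case $|A-\Omega|=|A|(q-1)+1$. For real sets we always have $|A-\Omega|\ge|A|+q-1$, with equality when $A=\Omega$ is a comb. In $\mathbb Z_q$ we have $|A-\Omega|=q$. Each of these three expressions, divided by $|A|\ln(2|A|)$, decreases with $|A|$. ∎

**Corollary 2.** *As $W\to\infty$, the maximum of $C(\Omega)$ over $\Omega\subseteq\{0,1,\dots,W\}$ is $(2+o(1))W/\ln W$. A union of two equidistant combs attains this value. The maximum over sets satisfying (1) is $(1+o(1))W/\ln W$.*

*Proof.* By Corollary 1, $C\le\min(q^2,2W+1)/(2\ln2q)\le(2W+1)/\ln4W$.

The largest Sidon subset of $\{0,\dots,W\}$ has $(1+o(1))\sqrt W$ elements [14,15]. With Corollary 1(b), this proves the last assertion.

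For the construction put $u=\lfloor\sqrt W/\ln W\rfloor$, $v=u+1$ and $M=\lfloor W/(uv)\rfloor$. Let $\Omega_u$ and $\Omega_v$ be the multiples of $u$ and of $v$ in $[0,Muv)$. Their union $\Omega$ has $q=2Mu$ elements.

Each residue class modulo $v$ contains $M$ elements of $\Omega_u$, spaced by $uv$. Suppose that $A$ contains $x\ge1$ of them. Subtracting $\Omega_v$ from these $x$ elements gives at least
$$Mu+(x-1)u\ge(2-1/M)ux$$
points of that class. Summing over the classes gives $|A-\Omega|\ge(2-1/M)u\,|A\cap\Omega_u|$. The same holds with $u$ and $v$ exchanged. One of the two combs contains at least half of $A$, so
$$C(\Omega)\ge\frac{(2M-1)u^2}{2\ln2q}=(2+o(1))\frac W{\ln W}.\qquad∎$$

## 5. DISCUSSION

Let us compare these results with the Hebb rule of [1,2]. Denote by $n_d$ the number of representations $d=k-l$. With the Hebb rule the signal in (3) is $N-1$, and the variance of the cross-talk, averaged over the filters, is $(N-1)(p-1)q^{-4}\sum_dn_d^2$. This rule suffers from every repeated difference, which explains the role of (1). For the two combs, its cross-talk exceeds its signal once $p\gg Nq$.

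The first stage of Section 4.1 is instead the rule
$$T_{ij}(d)\ \propto\ \frac1{U_d}\sum_{\mu:\ l_{\mu i}-l_{\mu j}=d}g_{l_{\mu i}}\theta_{l_{\mu i}}\,s_{\mu i}s_{\mu j}.$$
The factor $1/U_d$ weakens the crowded difference frequencies. After the repairs, the same two combs store a number of patterns of order $Nq^{2-o(1)}$.

The minimum over subsets in (2) cannot be omitted. For an integer $M$, let
$$I=\{0,\dots,M^2-1\},\qquad S=\{0,\dots,M-1\}\cup\{0,M,\dots,M^2-M\}.$$
Let $\Omega$ consist of $I$ and $M^2$ translates of $S$, with shifts that together with 1 are rationally independent. Then $q=2M^3$. Since $|S-S|\ge M^2$, we have $|\Omega-\Omega|\ge M^4(M^2-1)\sim q^2/4$. However, $|I-\Omega|\le2M^2(M^2+1)$, so $C(\Omega)$ is at most of order $q^{5/3}$. A vanishing fraction of the frequencies thus limits the whole memory.

Identical filters suffice whenever $\sum_l1/n_{k-l}$ does not depend on $k$. Indeed, the weights $u\equiv1$ then give $b_k=|\Omega-\Omega|/q\ge\kappa\beta_k$, and all $g_k$ are equal. This covers noncommensurable frequencies and periodic delays. For other sets, including the combs, our lower bound uses unequal transmissions. The upper bound holds in either case.

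The proof of the theorem uses only that $k-l$ is injective in each argument. Replacing $k-l$ by the pair $(k,l)$ gives the vector model of [1] with unrestricted $q\times q$ interconnection matrices. Its optimal capacity is therefore asymptotically $Nq^2/(2\ln q)$.

In summary, for large $q$ and optimal interconnections:

1. The memory is determined by the sizes of the difference sets $A-\Omega$.
2. For a prescribed number of frequencies, noncommensurability gives the largest capacity.
3. For a prescribed wide frequency grid, it loses a factor of two.
4. A network with $q$ periodic delays, a form of the delay coding suggested in [1], has a capacity about $q$ times smaller than one with $q$ noncommensurable frequencies.

All these statements concern exact fixed points, with $N\to\infty$ taken first. We have not determined the basins of attraction. Nor have we determined the capacity under the symmetry $T_{ij}(d)=T_{ji}(-d)$, for which the theorem gives only an upper bound.
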